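\documentclass[pre,onecolumn]{revtex4}

\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\E}{\mathcal{E}}
\begin{document}

\title{Multichannel Nonlinear Schr\"{o}dinger Equation with Real White-Noise Input: \\
Exact Lyapunov Spectrum and Density of Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain all Lyapunov exponents of the non-Hermitian Zakharov-Shabat
problem whose potential is a matrix, of any size, of independent real
Gaussian white noises with zero mean and equal intensity. The result
holds for every spectral parameter off the real and imaginary axes. The
Fokker-Planck equation has an elementary stationary solution, whose
normalization is, up to an explicit factor, a tau function of the
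two-dimensional Toda lattice. We prove that the eigenvalues of a long
pulse have a non-random limiting distribution in the open upper half
plane. It consists of an area density, proportional to a gap in the
Lyapunov spectrum, and a line density on the imaginary axis. For a
scalar pulse both are given by Bessel functions. This solves the real
Gaussian case left open by Kazakopoulos and Moustakas.
\end{abstract}

\maketitle

\section{Introduction}

An optical fiber can carry signals in several polarizations or spatial
modes at once, and at high power the Kerr effect couples them. For
anomalous dispersion, the simplest integrable model of this coupling is
the multichannel non-linear Schr\"{o}dinger equation (NLSE)
\begin{equation}
i\frac{\partial u}{\partial x}+\frac{\partial^2u}{\partial t^2}
+2uu^\dagger u=0,
\end{equation}
where $u(t,x)$ is a $q\times p$ matrix. The choice $p=q=1$ gives the
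usual NLSE, and $p=1$ gives the Manakov system \cite{Manakov}. The
solitons contained in an incoming pulse $u(t)$ are the bound states of
the Zakharov-Shabat (ZS) problem \cite{ZS}
\begin{equation}
\begin{pmatrix} i\partial_t & u^\dagger(t)\\ -u(t) & -i\partial_t\end{pmatrix}
\begin{pmatrix}\psi_1\\ \psi_2\end{pmatrix}
=z\begin{pmatrix}\psi_1\\ \psi_2\end{pmatrix},
\qquad z=\xi+i\eta .
\label{zs}
\end{equation}
A long pulse that carries data resembles noise, so one would like to
know the density of states (DOS) of (\ref{zs}) for random $u$.

Kazakopoulos and Moustakas \cite{KM} found the Lyapunov exponent and the
DOS for a scalar, circularly symmetric complex white noise. In that case
the phase of $\psi_1/\psi_2$ can be integrated out of the Fokker-Planck
equation. They also considered real white noise, that is, modulation of
one quadrature only. There the phase does not decouple, and they noted
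that no exact solution was available. They obtained the exponent on the
line $\xi=0$ and in an expansion for large $|\xi|$.

In this paper we show that the real case is exactly solvable, for any
number of channels and for the whole Lyapunov spectrum. We assume
throughout that the entries of $u$ are independent real Gaussian white
noises with zero mean and a common intensity $D$. For $\xi\eta\neq0$ we
construct an elementary stationary distribution of the plane spanned by
any number $k$ of solutions, Eq.~(\ref{P}). From it we obtain every
Lyapunov exponent in terms of determinants built from one double contour
integral, Eq.~(\ref{main}). We then obtain the DOS of a long pulse in
the half plane $\eta>0$, Eqs.~(\ref{dos}) and (\ref{dostotal}). For a
scalar pulse everything is expressed through the Bessel combination
$\im[\overline{J_0(z/D)}\,Y_0(z/D)]$, Eqs.~(\ref{kappa1})--(\ref{rho0}).
These formulas join the two limits of \cite{KM}, and they give a lower
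bound showing that the large-$|\xi|$ approximation cannot be extended to
the imaginary axis.

Later work on the NLSE with random input has treated the radiation
spectrum and the creation of the first soliton
\cite{DP,Derevyanko}. We know of no published formula for the exponent
of a real pulse at general $z$, even with one channel. Explicit Lyapunov
spectra usually rely on isotropy \cite{Newman,Forrester}, which
(\ref{zs}) does not have. The closest precedent for our stationary
distribution is the invariant density that Marklof, Tourigny and
Wolowski \cite{MTW} found for a family of complex $2\times2$ matrices
with gamma-distributed entries. In the scalar case our diffusion is also
the complex Langevin process of the $U(1)$ one-link model. Salcedo
\cite{Salcedo} found its stationary density exactly for imaginary
coupling, and numerically for complex coupling (see also
\cite{Scherzer}).

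Much more is known about Hermitian problems. The scalar Hermitian ZS
operator with real noise was solved in \cite{OE}, general diffusions on
$SL(2,\mathbb R)$ in \cite{CLTT}, and a multichannel Dirac model in
\cite{GT}. For the multichannel white-noise Schr\"{o}dinger operator the
DOS was found recently \cite{FLD,Fyodorov}, and Grabsch \cite{Grabsch}
obtained all exponents in the unitary class at real energy. His
exponents, like ours, are logarithmic derivatives of normalization
integrals. The DOS of a non-Hermitian operator, however, requires the
exponents as non-harmonic functions of two real variables.

We borrow two tools. The matrix $S$ of Sec.~\ref{sec:stat}, its equation
of motion and the associated Darboux matrix come from the dressing
method, in the form given by Sakhnovich \cite{Sakhnovich}. The inversion
formula of Appendix~\ref{app:orb} is due to Gelfand and Naimark and to
Harish-Chandra \cite{HC}. The idea of looking for the exponent as a
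derivative with respect to the noise strength was suggested by Spohn's
formula for the DOS of the Toda Lax matrix \cite{Spohn}.

\section{Lyapunov Exponents and DOS}

Let $n=p+q$. After $\psi_2$ is multiplied by $i$, the transfer matrix of
(\ref{zs}) obeys
\begin{equation}
\partial_tM=\Big(\zeta A+\sum_{i<j,\ \alpha_i\neq\alpha_j}u_{ij}(t)E_{ij}\Big)M,
\qquad M(0)=1,\qquad E_{ij}=e_ie_j^\tp-e_je_i^\tp .
\label{sde}
\end{equation}
Here $\zeta=-iz$, and $A=\diag(\alpha_1,\dots,\alpha_n)$ has $p$ entries
$+1$ followed by $q$ entries $-1$. The $u_{ij}$ are independent, with
$\langle u_{ij}(t)u_{ij}(t')\rangle=D\delta(t-t')$, and the equation is
read in the Stratonovich sense. Our calculation of the exponents holds
for every real diagonal $A$ that is not a multiple of the identity, so
we keep $A$ general until Sec.~\ref{sec:dos}.

The solution $O(t)$ for $\zeta=0$ is real orthogonal, and
$\tilde M=O^\tp M$ solves the ordinary differential equation
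$\partial_t\tilde M=\zeta O^\tp AO\tilde M$. Hence $M$ is entire in
$\zeta$, and
\begin{equation}
\|M(t)^{\pm1}\|\le e^{|\eta|\,\|A\|\,t}.
\label{bound}
\end{equation}
The Lyapunov exponents $\kappa_1\ge\dots\ge\kappa_n$ are defined by the
almost sure, non-random limits \cite{Oseledets}
\begin{equation}
\Gamma_k=\kappa_1+\dots+\kappa_k
=\lim_{T\to\infty}\frac1T\ln\|\wedge^kM(T)\| .
\end{equation}

For a pulse supported on $[0,T]$, a bound state with $\eta>0$ has
$\psi_2(0)=0$ and $\psi_1(T)=0$. The eigenvalues $z_j$ are therefore the
zeros of $a_T$, the determinant of the upper left $p\times p$ block of
$M(T)$. We count them with multiplicity. In Appendix~\ref{app:th} we
prove the Thouless formula
\begin{equation}
\frac1T\sum_j\delta_{z_j}\ \longrightarrow\
\frac1{2\pi}\left(\frac{\partial^2}{\partial\xi^2}
+\frac{\partial^2}{\partial\eta^2}\right)\Gamma_p .
\label{thouless}
\end{equation}
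It holds almost surely, and for the averaged measure, as $T\to\infty$
through the integers. Convergence is against continuous test functions
with compact support in $\eta>0$, and the derivatives are taken in the
sense of distributions.

We make two reductions. A rescaling of $t$ gives
$\kappa_k(z;D)=D\kappa_k(z/D;1)$, so we set $D=1$. Next, the noise is
real, so $M(\bar\zeta)=\overline{M(\zeta)}$, and the exponents and the
set of eigenvalues are symmetric under $\xi\to-\xi$. We may therefore
write from now on
\begin{equation}
\zeta=\eta+i\xi,\qquad \xi>0,\quad\eta>0 .
\end{equation}
Negative $\eta$ is covered by $(\zeta,A)\to(-\zeta,-A)$. We use the
notation $\partial=\partial/\partial\zeta$,
$\bar\partial=\partial/\partial\bar\zeta$ and
\begin{equation}
\E=\xi\,\partial_\xi+\eta\,\partial_\eta .
\end{equation}
The letter $c$ stands for positive constants that depend only on $n$ and
$k$.

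\subsection{Stationary distribution}
\label{sec:stat}

Fix $1\le k\le n$, and let $\Psi$ be a complex $n\times k$ matrix. It
will be useful to allow a matrix-valued spectral parameter $\Lambda$. It
belongs to the set $\mathcal U$ of complex $k\times k$ matrices whose
eigenvalues lie in the open first quadrant. Put $X=(\Psi,\bar\Psi)$ and
$\hat\Lambda=\Lambda\oplus\bar\Lambda$, and let $S$ be the unique
solution of
\begin{equation}
\hat\Lambda^\dagger S+S\hat\Lambda=X^\dagger X,
\qquad\text{that is,}\qquad
S=\int_0^\infty e^{-t\hat\Lambda^\dagger}X^\dagger Xe^{-t\hat\Lambda}\,dt .
\label{S}
\end{equation}
Let $S_0$ be the upper left $k\times k$ block of $S$. If $S_0>0$, then
$S>0$. Indeed, a null vector $(v,v')$ of $S$ satisfies
$\Psi e^{-t\Lambda}v+\bar\Psi e^{-t\bar\Lambda}v'\equiv0$. The two terms
have no exponent in common, so each vanishes, and then
$S_0v=S_0\bar v'=0$. On the set $S_0>0$ we define
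\begin{equation}
R=XS^{-1}X^\dagger,\qquad H=\tr AR,\qquad
P_\Lambda(\Psi)=\frac{e^{H/2}}{(\det S)^{n/2}} .
\label{P}
\end{equation}
Complex conjugation only exchanges the two halves of $X$, so the
Hermitian matrix $R$ is real. From (\ref{S}), $\tr R=4\re\tr\Lambda$.

Let $g\in G=GL(k,\mathbb C)$. Under
$(\Psi,\Lambda)\to(\Psi g,g^{-1}\Lambda g)$, $\det S$ is multiplied by
$|\det g|^4$ and Lebesgue measure $d\Psi$ by $|\det g|^{2n}$. Thus
\begin{equation}
S_0\to g^\dagger S_0g,\qquad R\to R,\qquad P\,d\Psi\to P\,d\Psi .
\label{cov}
\end{equation}
We fix a smooth cutoff $\chi\ge0$, compactly supported in the positive
definite $k\times k$ matrices and invariant under unitary conjugation.
By the invariance of the Haar measure $dg$, it can be normalized so that
\begin{equation}
\int_G\chi(g^\dagger S_0g)\,dg=1\qquad\text{for every }S_0>0 .
\label{chi}
\end{equation}

Now take $\Lambda=\zeta1$, so that $S_0=\Psi^\dagger\Psi/2\eta$ is
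positive exactly when $\Psi$ has rank $k$. The process
$\Psi(t)=M(t)\Psi(0)$ has generator $L=V_0+\frac12\sum V_{ij}^2$, where
$V_0$ and $V_{ij}$ are the vector fields $\zeta A\Psi$ and
$E_{ij}\Psi$. We claim that $P_\zeta$ solves the stationary
Fokker-Planck equation $L^*P_\zeta=0$.

The fields $V_{ij}$ generate real rotations. They preserve $d\Psi$ and
$X^\dagger X$, hence also $S$, and $V_{ij}R=[E_{ij},R]$. Therefore
\begin{equation}
V_{ij}H=2(\alpha_i-\alpha_j)R_{ij},\qquad
\sum V_{ij}^2H=-2\sum_{i<j}(\alpha_i-\alpha_j)(R_{ii}-R_{jj})
=-2nH+8k\eta\tr A .
\label{noise}
\end{equation}
The drift $V_0$ has divergence $2k\eta\tr A$, and $V_0X=AX\hat\Lambda$.
Applying $V_0$ to (\ref{S}) and using uniqueness, we find
\begin{equation}
V_0S=X^\dagger AX,\qquad V_0\ln\det S=H .
\label{drift}
\end{equation}
It follows that
$V_0R=AX\hat\Lambda S^{-1}X^\dagger+XS^{-1}\hat\Lambda^\dagger X^\dagger A-RAR$.
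By (\ref{S}) we have
$X(\hat\Lambda S^{-1}+S^{-1}\hat\Lambda^\dagger)X^\dagger=R^2$, and so
\begin{equation}
V_0H=\tr A^2R^2-\tr(AR)^2=\sum_{i<j}(\alpha_i-\alpha_j)^2R_{ij}^2
=\frac14\sum(V_{ij}H)^2 .
\label{hj}
\end{equation}
Equations (\ref{noise})--(\ref{hj}) prove the claim, since both brackets
vanish in
\begin{equation}
\frac{L^*P_\zeta}{P_\zeta}
=\Big[\frac18\sum(V_{ij}H)^2-\frac12V_0H\Big]
+\Big[\frac14\sum V_{ij}^2H+\frac n2H-2k\eta\tr A\Big].
\end{equation}

To get a probability distribution we pass to the $k$-plane spanned by
the columns of $\Psi$. Write $\Psi=Wg$ with $W^\dagger W=1$, and let
$dW$ be the uniform probability measure on such frames. By (\ref{cov}),
$P_\zeta(\Psi)d\Psi=c\,P_\zeta(W)\,dW\,dg$. On the Grassmannian we
define
\begin{equation}
d\mu_k=\frac{P_\zeta(W)\,dW}{Z_k(\zeta)},\qquad
Z_k(\zeta)=\int P_\zeta(W)\,dW .
\end{equation}
Let $f$ be a smooth function of the plane. Then $f\chi(S_0)$ has compact
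support among the matrices of rank $k$, so
$\int L[f\chi(S_0)]P_\zeta\,d\Psi=0$. Since $L$ commutes with
$\Psi\to\Psi g$, we can do the integral over $g$ by (\ref{chi}), and we
get $\int Lf\,d\mu_k=0$. The Grassmannian is compact and the vector
fields are smooth, so $\mu_k$ is stationary.

Draw the initial plane from $\mu_k$, independently of the noise. By
(\ref{drift}), $\partial_t\ln\det S=H$ along the process. The ratio
$\det S/(\det\Psi^\dagger\Psi)^2$ is a positive continuous function of
the plane. Hence $\det S$ is comparable to the fourth power of the
volume spanned by the columns of $\Psi$. By Oseledets' theorem this
volume grows at the rate $\Gamma_k$, unless the initial plane lies in a
certain proper linear subspace of $\wedge^k\mathbb C^n$. That event has
probability zero, because $\mu_k$ has a density. Since $H$ is bounded,
averaging gives $4\Gamma_k=\int H\,d\mu_k$.

Finally, $\zeta\to\lambda\zeta$ with $\lambda>0$ sends $S\to S/\lambda$
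and $H\to\lambda H$. Thus $\E\ln Z_k=nk+\frac12\int H\,d\mu_k$, and
\begin{equation}
2\Gamma_k=\E\ln Z_k-nk .
\label{GammaZ}
\end{equation}
It remains to calculate $Z_k$.

\subsection{Largest exponent}

For $k=1$, $W=\psi$ is a uniformly distributed unit vector. Put
$r=|\psi^\tp\psi|$. The real matrix $\re(\psi\psi^\dagger)$ has the
eigenvalues $(1\pm r)/2$, and its other eigenvalues vanish. These are
the eigenvalues of a $2\times2$ real Wishart matrix normalized by its
trace, so the law of $r$ is
\begin{equation}
\nu(dr)=(n-1)(1-r^2)^{(n-3)/2}\,r\,dr,\qquad 0<r<1 .
\end{equation}
From (\ref{S}), $\det S=Q/(4\eta^2|\zeta|^2)$, where
$Q=|\zeta|^2-\eta^2r^2$. The two non-zero eigenvalues of $R$ have sum
$4\eta$ and product $(1-r^2)/\det S$. They are therefore
$2\eta(1\pm h)$, where $h=\xi r/\sqrt Q$. The map $r\mapsto h$ is an
increasing bijection of $[0,1]$, and
\begin{equation}
1-h^2=\frac{|\zeta|^2(1-r^2)}{Q},\qquad
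\xi^2+\eta^2h^2=\frac{\xi^2|\zeta|^2}{Q},\qquad
h\,dh=\frac{\xi^2|\zeta|^2}{Q^2}\,r\,dr .
\end{equation}
These relations give
\begin{equation}
\frac{\nu(dr)}{(\det S)^{n/2}}
=\frac{(2\eta)^n|\zeta|^2}{\xi}\,\frac{\nu(dh)}{\sqrt{\xi^2+\eta^2h^2}} .
\end{equation}
Given $r$, the law of $R$ is invariant under orthogonal conjugation. It
thus coincides with the law of $4\eta\re(\psi\psi^\dagger)$ given
$|\psi^\tp\psi|=h$. We conclude that
\begin{equation}
Z_1=c\,\frac{\eta|\zeta|^2}{\xi}\,\tau(\zeta),\qquad
\tau(\zeta)=\frac{(2\eta)^{n-1}}{2\pi(n-1)!}
\int\frac{e^{2\eta\,\psi^\dagger A\psi}\,d\psi}
{\sqrt{\xi^2+\eta^2|\psi^\tp\psi|^2}} ,
\label{Z1}
\end{equation}
where $d\psi$ is the uniform probability measure on the unit sphere.

To simplify $\tau$, let $w(s)=\prod_j(s-\alpha_j)^{-1/2}$, with
principal branches, and take the Laplace transform in $2\eta$ at fixed
$\xi$. For $\re\sigma=\sigma_0>\max\alpha_j$, setting
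$v=\sqrt{2\eta}\,\psi$,
\begin{equation}
\int_0^\infty e^{-2\eta\sigma}\tau\,d(2\eta)
=\frac1{\pi^{n+1}}\int_{\mathbb C^n}
\frac{e^{-v^\dagger(\sigma-A)v}\,dv}{\sqrt{4\xi^2+|v^\tp v|^2}}
=\frac1\pi\int_0^\infty e^{-2\xi y}\,w(\sigma+iy)\,w(\sigma-iy)\,dy .
\label{laplace}
\end{equation}
In the last step we used
$(4\xi^2+b^2)^{-1/2}=\int_0^\infty e^{-2\xi y}J_0(by)\,dy$. The phase
invariance of the Gaussian weight lets us replace $J_0(y|v^\tp v|)$ by
$\exp(iy\re v^\tp v)$. The integrals over $\re v$ and $\im v$ are then
separate Gaussian integrals.

Since $n\ge2$, $w$ is square integrable on the line $\re s=\sigma_0$.
The inverse transform of (\ref{laplace}) therefore converges absolutely.
With $s=\sigma+iy$ and $s'=\sigma-iy$ it reads
\begin{equation}
\tau(\zeta)=\frac1{(2\pi i)^2}\iint_{s'\prec s}
e^{\zeta s+\bar\zeta s'}\,w(s)\,w(s')\,ds\,ds' ,
\label{tau}
\end{equation}
where both variables run upwards along that line, and $s'\prec s$ means
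that $s'$ comes first.

The line may be replaced by the contour $\mathcal C_\ell$ that runs from
$-\infty-i\ell$ through $\sigma_0-i\ell$ and $\sigma_0+i\ell$ to
$-\infty+i\ell$. Indeed, Cauchy's theorem, applied to the inner and then
to the outer integral, shows that the integral on $\mathcal C_\ell$ does
not depend on $\ell>0$. On this contour the exponential has modulus
$e^{\eta\re(s+s')-\xi|\im(s-s')|}$, and $w=O(1/\ell)$ on the horizontal
parts. These parts therefore drop out as $\ell\to\infty$. We use
$\mathcal C_\ell$ from now on. With this contour, (\ref{tau}) is
holomorphic in $\zeta$ and $\bar\zeta$, regarded as independent
variables with positive real parts. In particular $\tau$ continues
analytically across $\xi=0$.

\subsection{Remaining exponents}

We first give the $k$ columns distinct spectral parameters. Let
$\bm\zeta=\diag(\zeta_1,\dots,\zeta_k)\in\mathcal U$ have distinct
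entries. Then $S_0>0$ whenever no column of $\Psi$ vanishes. Let
$\mathcal Z(\bm\zeta)$ be the average of $P_{\bm\zeta}$ over independent,
uniformly distributed unit columns. We show that it factorizes.

Reorder the columns so that $X=(X_1,X_2)$, where $X_1$ consists of the
first column of $\Psi$ and its conjugate. Split
$\hat\Lambda=\Lambda_1\oplus\Lambda_2$ and $S=(S_{ab})$ accordingly, and
put
\begin{equation}
m=\begin{pmatrix}1&-S_{11}^{-1}S_{12}\\0&1\end{pmatrix},\qquad
Xm=(X_1,\tilde X_2),\qquad m^\dagger Sm=S_{11}\oplus\tilde S .
\end{equation}
The matrix $m^{-1}\hat\Lambda m$ is block upper triangular, with
diagonal blocks $\Lambda_1$ and $\Lambda_2$. The lower right block of
the transformed equation (\ref{S}) is thus
$\Lambda_2^\dagger\tilde S+\tilde S\Lambda_2=\tilde X_2^\dagger\tilde X_2$.
Moreover $\det S=\det S_{11}\det\tilde S$ and
$R=X_1S_{11}^{-1}X_1^\dagger+\tilde X_2\tilde S^{-1}\tilde X_2^\dagger$.
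Hence $P_{\bm\zeta}$ is the product of the weight (\ref{P}) of $X_1$ and
the weight (\ref{P}) of $\tilde X_2$.

Solving (\ref{S}) for $S_{12}$ shows that, in passing from $X_2$ to
$\tilde X_2$, a column with parameter $\lambda$ is multiplied by the
Darboux matrix
\begin{equation}
B(\lambda)=1-X_1S_{11}^{-1}(\lambda+\Lambda_1^\dagger)^{-1}X_1^\dagger,
\qquad
\det B(\lambda)=\frac{(\lambda-\zeta_1)(\lambda-\bar\zeta_1)}
{(\lambda+\zeta_1)(\lambda+\bar\zeta_1)} .
\end{equation}
The determinant follows from $\det(1-ab)=\det(1-ba)$ and
$X_1^\dagger X_1S_{11}^{-1}=\Lambda_1^\dagger+S_{11}\Lambda_1S_{11}^{-1}$.
Since $B(\bar\lambda)=\overline{B(\lambda)}$, conjugate columns remain
conjugate.

The weight is homogeneous of degree $-2n$ in each column of $\Psi$. For
any $f$ of this degree on $\mathbb C^n$ one has
$\int f(B\psi)\,d\psi=|\det B|^{-2}\int f(\psi)\,d\psi$. Averaging first
over the last $k-1$ columns, we get by induction
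\begin{equation}
\mathcal Z(\bm\zeta)=\prod_{i<j}
\left|\frac{(\zeta_i+\zeta_j)(\zeta_i+\bar\zeta_j)}
{(\zeta_i-\zeta_j)(\zeta_i-\bar\zeta_j)}\right|^2\ \prod_jZ_1(\zeta_j).
\end{equation}
With (\ref{Z1}) and $\Delta(\bm\zeta)=\prod_{i<j}(\zeta_i-\zeta_j)$, this
becomes
\begin{equation}
|\Delta(\bm\zeta)|^2\mathcal Z(\bm\zeta)
=c\,\Omega(\bm\zeta)\prod_j\tau(\zeta_j),\qquad
\Omega=\prod_{i\le j}|\zeta_i+\zeta_j|^2\
\prod_{i,j}\left|\frac{\zeta_i+\bar\zeta_j}{\zeta_i-\bar\zeta_j}\right| .
\label{factor}
\end{equation}
If the $\zeta_j$ are the eigenvalues of $\Lambda\in\mathcal U$, the
products $\prod_{i\le j}(\zeta_i+\zeta_j)$ and
$\prod_{i,j}(\zeta_i\pm\bar\zeta_j)$ are polynomials in the entries of
$\Lambda$ and $\bar\Lambda$, and they do not vanish. So $\Omega$ extends
to a smooth, positive, conjugation-invariant function on $\mathcal U$.

We cannot reach $Z_k$ by letting the $\zeta_j$ coincide, because
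$\mathcal Z$ diverges in that limit. Instead we show that $\mathcal Z$
and $Z_k$ are integrals of a single function over different conjugacy
classes. Define
\begin{equation}
\Phi(\Lambda)=\frac1{\Omega(\Lambda)}\int\chi(S_0)\,P_\Lambda(\Psi)\,d\Psi,
\qquad\Lambda\in\mathcal U .
\end{equation}
Suppose that the spectrum of $\Lambda$ lies in a fixed compact subset of
the quadrant and that $\chi(S_0)\ne0$. Then $S_0^{\pm1}$ are bounded,
and $\tilde\Lambda=S_0^{1/2}\Lambda S_0^{-1/2}$ satisfies
$\tilde\Lambda+\tilde\Lambda^\dagger=S_0^{-1/2}\Psi^\dagger\Psi S_0^{-1/2}$.
This matrix is non-negative and has bounded trace, so $\Psi$ and
$\tilde\Lambda+\tilde\Lambda^\dagger$ are bounded. In an orthonormal
basis in which $\tilde\Lambda$ is triangular, we see that
$\tilde\Lambda$, and hence $\Lambda$, is bounded too. Thus $\Phi$ is
smooth, and it vanishes for large $\|\Lambda\|$ when the spectrum is so
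restricted. By (\ref{cov}) it is invariant under unitary conjugation.
These are the hypotheses of Appendix~\ref{app:orb}.

For a scalar matrix, (\ref{chi}) gives
\begin{equation}
\Phi(\zeta1)=c\,Z_k(\zeta)/\Omega(\zeta1).
\label{Phi0}
\end{equation}
For distinct $\zeta_j$, (\ref{cov}) gives
$\Omega(\bm\zeta)\Phi(g\bm\zeta g^{-1})
=\int\chi\big((g^{-1})^\dagger S_0g^{-1}\big)P_{\bm\zeta}(\Psi)\,d\Psi$,
with $S_0$ formed from $(\Psi,\bm\zeta)$. Write $\Psi=\Psi_0b^{-1}$,
where $\Psi_0$ has unit columns and $b$ belongs to the diagonal subgroup
$G_0\subset G$. Then
$P_{\bm\zeta}(\Psi)d\Psi=c\,P_{\bm\zeta}(\Psi_0)\,d\Psi_0\,db$, with $db$
the Haar measure, and the cutoff depends on $g$ and $b$ only through
$gb$. The integrals over $g\in G/G_0$ and $b\in G_0$ combine into
(\ref{chi}), since $dg$ is invariant under inversion. Therefore
\begin{equation}
\int_{G/G_0}\Phi(g\bm\zeta g^{-1})\,dg
=c\,\frac{\mathcal Z(\bm\zeta)}{\Omega(\bm\zeta)}
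=\frac{c}{|\Delta(\bm\zeta)|^2}\prod_j\tau(\zeta_j).
\label{orb}
\end{equation}

We now apply the inversion formulas (\ref{gn1}) and (\ref{gn2}). By
(\ref{orb}), the transform $\mathcal A\Phi$ defined there equals
$c\prod_j\tau(\zeta_j)$ for distinct $\zeta_j$, and by continuity for all
$\zeta_j$. Expanding the two Vandermonde determinants in (\ref{gn2})
gives $\Phi(\zeta1)=c\,\tau_k(\zeta)$, where
\begin{equation}
\tau_k=(-1)^{k(k-1)/2}\det\big[\partial^i\bar\partial^j\tau\big]_{i,j=0}^{k-1},
\qquad\tau_0=1 .
\label{tauk}
\end{equation}
Comparing with (\ref{Phi0}), we find
\begin{equation}
Z_k=c\,(\eta/\xi)^{k^2}\,|\zeta|^{k(k+1)}\,\tau_k .
\end{equation}
In particular $\tau_k>0$ for $1\le k\le n$. Substituting in
(\ref{GammaZ}), we arrive at the main result. For $D=1$, all
$\xi,\eta>0$ and $k=1,\dots,n$, the Lyapunov exponents of (\ref{sde})
are
\begin{equation}
\boxed{\ \Gamma_k=\frac12\,\E\ln\tau_k-\frac{k(n-k-1)}2,\qquad
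\kappa_k=\frac12\,\E\ln\frac{\tau_k}{\tau_{k-1}}+k-\frac n2,\ }
\label{main}
\end{equation}
with $\tau$ and $\tau_k$ given by (\ref{tau}) and (\ref{tauk}).

\subsection{Density of states}
\label{sec:dos}

We return to the ZS problem, for which
$w(s)=(s-1)^{-p/2}(s+1)^{-q/2}$. The Desnanot-Jacobi identity for the
determinants (\ref{tauk}) is the two-dimensional Toda equation,
\begin{equation}
\partial\bar\partial\ln\tau_p=-\frac{\tau_{p+1}\tau_{p-1}}{\tau_p^2} .
\label{toda}
\end{equation}
Since $\partial\bar\partial\,\E=(\E+2)\partial\bar\partial$, the right
hand side of (\ref{thouless}) equals
$\pi^{-1}(\E+2)\partial\bar\partial\ln\tau_p$ for $\xi>0$. By
(\ref{main}),
$\E\ln(\tau_{p+1}\tau_{p-1}/\tau_p^2)+2=-2(\kappa_p-\kappa_{p+1})$. The
DOS off the imaginary axis is therefore
\begin{equation}
\boxed{\ \rho(\pm\xi,\eta)=\frac2\pi\,(\kappa_p-\kappa_{p+1})\,
\frac{\tau_{p+1}\tau_{p-1}}{\tau_p^2}.\ }
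\label{dos}
\end{equation}

To treat the axis, we check that the expression (\ref{main}) for
$\Gamma_p$ continues analytically across $\xi=0$. The function $\tau_p$
does, so $\tau_p=\xi^{l}f(\xi,\eta)$ for an integer $l\ge0$ and a real
analytic $f$ with $f(0,\eta)\not\equiv0$. By (\ref{bound}),
$|\Gamma_p|\le p\eta$. Letting $\xi\to0$ in (\ref{main}), we see that
$\eta\,\partial_\eta\ln|f(0,\eta)|$ is bounded on bounded intervals,
wherever it is defined. It would have a pole at any zero of $f(0,\eta)$
with $\eta>0$. So there is no such zero, and the continuation exists.

The true $\Gamma_p$ is even in $\xi$. Its only singularity is thus a
possible jump of the normal derivative on the axis, and the full limit
in (\ref{thouless}) is
\begin{equation}
\rho(\xi,\eta)+\rho_0(\eta)\,\delta(\xi),\qquad
\rho_0(\eta)=\frac1{2\pi}\lim_{\xi\to0^+}\partial_\xi\,\E\ln\tau_p .
\label{dostotal}
\end{equation}

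\section{Scalar Real Gaussian $u(t)$}

\subsection{Lyapunov exponent and DOS}

For $p=q=1$ we have $w=(s^2-1)^{-1/2}$ and
$(2\pi i)^{-1}\int_{\mathcal C_\ell}e^{\zeta s}w\,ds=I_0(\zeta)$. Let
$\tau(\zeta,\zeta')$ denote (\ref{tau}) with $\bar\zeta$ replaced by an
independent variable $\zeta'$. The Bessel operator
$\zeta\partial^2+\partial-\zeta$ turns $e^{\zeta s}w$ into
$\partial_s(e^{\zeta s}/w)$. It therefore turns $\tau$ into a multiple
of $\int_{\mathcal C_\ell}e^{(\zeta+\zeta')s'}ds'=0$. The same holds in
the variable $\zeta'$, so $\tau$ is a bilinear combination of
$I_0,K_0$ at $\zeta$ and $I_0,K_0$ at $\zeta'$. Adding the two orderings
of $s$ and $s'$ gives
$\tau(\zeta,\zeta')+\tau(\zeta',\zeta)=I_0(\zeta)I_0(\zeta')$. Hence,
for some constant $\gamma$,
\begin{equation}
\tau=\tfrac12|I_0(\zeta)|^2+\gamma\,\im\big[K_0(\zeta)\overline{I_0(\zeta)}\big].
\end{equation}
As $\zeta\to0$ with $\arg\zeta=\vartheta$ fixed, this tends to
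$\frac12-\gamma\vartheta$. By (\ref{Z1}) the limit lies between $0$ and
$\pi^{-1}\cot\vartheta$. Letting $\vartheta\to\pi/2$ gives
$\gamma=1/\pi$.

For $z=\xi+i\eta=i\bar\zeta$ one has $J_0(z)=I_0(\bar\zeta)$ and
$Y_0(z)=iI_0(\bar\zeta)-\frac2\pi K_0(\bar\zeta)$. Thus $2\tau$ equals
\begin{equation}
F(z)=\im\big[\overline{J_0(z)}\,Y_0(z)\big].
\end{equation}
The Wronskian $J_0Y_0'-J_0'Y_0=2/(\pi z)$ gives
\begin{equation}
\partial\bar\partial\ln F=-\frac1{\pi^2|z|^2F^2},\qquad
F(i\eta)=I_0(\eta)^2,\qquad\partial_\xi F(i\eta)=-\frac2{\pi\eta} .
\end{equation}
Here $\kappa_1=-\kappa_2\equiv\kappa$, because $\det M=1$. We insert
these values in (\ref{main})--(\ref{dostotal}) and restore $D$. For
$\xi,\eta>0$,
\begin{align}
\kappa(\pm\xi,\eta)&=\frac D2\,(\xi\partial_\xi+\eta\partial_\eta)\ln F(z/D),
\label{kappa1}\\
\rho(\pm\xi,\eta)&=\frac{4\,\kappa(\xi,\eta)}{\pi^3|z|^2F(z/D)^2},
\label{rho1}\\
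\rho_0(\eta)&=\frac{2\,I_1(\eta/D)}{\pi^2I_0(\eta/D)^3}.
\label{rho0}
\end{align}

Let us compare with \cite{KM}, again for $D=1$. As $\xi\to0$,
(\ref{kappa1}) tends to $\eta I_1(\eta)/I_0(\eta)$, the value found
there on the axis. For large $\xi$ at fixed $\eta$, we write
$F=\frac14(|H_0^{(2)}|^2-|H_0^{(1)}|^2)$ and use Hankel's expansions,
which may be differentiated. They give
$\ln(\pi|z|F)=\ln\sinh2\eta+(2\eta\coth2\eta-1)/(8\xi^2)+O(\xi^{-4})$ and
\begin{equation}
\kappa=\eta\coth2\eta-\frac12
+\frac1{8\xi^2}\left(1-\eta\coth2\eta-\frac{2\eta^2}{\sinh^22\eta}\right)
+O(\xi^{-4}).
\end{equation}
The leading term is the exponent of the circular case, and (\ref{rho1})
tends to the circular DOS $4\kappa/(\pi\sinh^22\eta)$, both as in
\cite{KM}. The correction differs from the one printed there in its
prefactor and in the sign of its last term. Ours vanishes as $\eta\to0$,
as (\ref{bound}) requires.

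The circular DOS is not a uniform approximation. By (\ref{rho0}), in any
strip $|\xi|<\xi_0$ the limiting number of eigenvalues per unit time
with imaginary part above $\eta$ is at least
\begin{equation}
\int_\eta^\infty\rho_0(\eta')\,d\eta'=\frac1{\pi^2I_0(\eta)^2}
\sim\frac{2\eta}\pi\,e^{-2\eta}\qquad(\eta\to\infty),
\end{equation}
whereas the circular DOS gives only $O(\eta e^{-4\eta})$. The area
density also differs near the origin. As $z\to0$ with $\arg z=\phi$
fixed in $(0,\pi/2)$, the series of $J_0$ and $Y_0$ give
\begin{equation}
\rho\to\frac1{2\pi\phi^2}\left(\frac{\sin2\phi}{2\phi}-\cos2\phi\right).
\end{equation}
This limit approaches the circular value $2/(3\pi)$ as $\phi\to0$, but
$2/\pi^3$ as $\phi\to\pi/2$.

\subsection{Distribution of $\psi_1/\psi_2$}

We can also write out the stationary solution of the scalar
Fokker-Planck equation. Parametrize the direction of a solution of
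(\ref{sde}) by $(\cos\frac\theta2,\sin\frac\theta2)^\tp$, where
$\theta=x+iy$ (here $x$ is an angle). This chart covers all directions
but two, and in it
\begin{equation}
\partial_t\theta=-2\zeta\sin\theta-2u(t).
\label{cl}
\end{equation}
The matrix $S$ has diagonal entries $\cosh y/2\eta$ and lower left entry
$1/2\zeta$. The corresponding entries of $X^\dagger AX$ are $\cos x$ and
$\cos\theta$. The measure $\mu_1$ is proportional to
$P_\zeta\,dx\,dy$, so for $D=1$ and $\zeta=\eta+i\xi$,
\begin{equation}
d\mu_1\propto\frac{dx\,dy}{\xi^2\cosh^2y+\eta^2\sinh^2y}\,
\exp\left(\frac{2\xi\eta\,\im(\zeta\cos\theta)}
{\xi^2\cosh^2y+\eta^2\sinh^2y}\right).
\label{cldensity}
\end{equation}
In the time $2t$, (\ref{cl}) is the complex Langevin equation for the
weight $e^{\zeta\cos\theta}$. Equation (\ref{cldensity}) is therefore an
exact stationary density of the $U(1)$ one-link model at couplings that
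are neither real nor imaginary. As $\eta\to0$ it reduces to the density
$1/(4\pi\cosh^2y)$ of \cite{Salcedo}.

\section{Discussion}

The exact solvability found in \cite{KM} does not depend on circular
symmetry, on having a single channel, or on asking only for the largest
exponent. For real input the role of the phase symmetry is taken over by
the identity (\ref{hj}). The case $p=1$, $q=2$ describes a
dual-polarization fiber with real input. It also describes the
Sasa-Satsuma scattering problem \cite{SS} with circular complex white
noise $u=(u_1+iu_2)/\sqrt2$, because a constant unitary matrix maps its
potential $(u,u^*)^\tp$ to $(u_1,u_2)^\tp$.

Our results concern the limiting distribution of the eigenvalues in the
open half plane. They do not describe the finite-$T$ boundary layer at
the real axis, or the scattering coefficients $b_z$. Nor do they
distinguish eigenvalues that lie on the imaginary axis from those that
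approach it as $T\to\infty$. The cancellation in
Sec.~\ref{sec:stat} uses the equality of the noise intensities. We do
not know whether a closed form exists for a complex pulse whose two
quadratures have different non-zero powers.

\appendix

\section{Thouless Formula}
\label{app:th}

The passage from exponents to eigenvalues follows the usual
potential-theoretic route (see \cite{GK} for non-Hermitian Jacobi
matrices). The point to prove is that the single matrix element $a_T$
grows as fast as the norm of $\wedge^pM(T)$.

Fix $\zeta$ with $\eta>0$ and $\xi\neq0$. Consider the smallest real Lie
algebra that contains the $E_{ij}$ of (\ref{sde}) and is stable under
commutation with $\zeta A$. For $i\le p<j$,
\begin{equation}
[\zeta A,E_{ij}]=2\zeta(e_ie_j^\tp+e_je_i^\tp),\qquad
[\zeta A,[\zeta A,E_{ij}]]=4\zeta^2E_{ij}.
\end{equation}
Since $\zeta^2$ is not real, the algebra contains all complex multiples
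of $E_{ij}$, and then all complex multiples of $e_ie_j^\tp$ and
$e_je_i^\tp$. It is thus $\mathfrak{sl}(n,\mathbb C)$, which spans every
tangent space of the Grassmannian. By H\"{o}rmander's theorem
\cite{Hormander67}, the image of a fixed $p$-plane under $M(1)$ has a
smooth density. This density is bounded, by compactness.

Let $e=e_1\wedge\dots\wedge e_p$ and $M(t,t')=M(t)M(t')^{-1}$. For
$T\ge2$,
\begin{equation}
a_T=\bm y^\tp N\bm x,\qquad \bm x=\wedge^pM(1)\,e,\quad
N=\wedge^pM(T-1,1),\quad \bm y=\wedge^pM(T,T-1)^\tp e .
\end{equation}
The three factors are independent. Reversing time and the sign of $u$
shows that $\bm y$ has the same law as $\bm x$. By (\ref{bound}),
$\|\bm x\|,\|\bm y\|\ge e^{-p\eta}$ and
$\|N\|\ge e^{-2p\eta}\|\wedge^pM(T)\|$. We claim that
\begin{equation}
\left\langle\frac{\|\wedge^pM(T)\|}{|a_T|}\right\rangle\le C(\zeta)
\qquad\text{for all }T\ge2 .
\label{neg}
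\end{equation}
Condition on $N$. Since the densities are bounded, it is enough to bound
the average of $\|N\|/|\bm y^\tp N\bm x|$ over unit vectors that
represent independent, uniformly distributed planes. Such a plane is
spanned by $p$ independent standard complex Gaussian vectors, and it is
independent of the norm of their exterior product. Up to a constant
factor, we may therefore take $\bm x$ and $\bm y$ to be such exterior
products. Then $\bm y^\tp N\bm x$ is a multilinear form in $2p$ Gaussian
vectors, and every entry $N_{IJ}$ occurs among its coefficients. For one
Gaussian vector $v$ and any index $l$,
$\langle|b^\tp v|^{-1}\rangle=\sqrt\pi/\|b\|\le\sqrt\pi/|b_l|$. Using
this $2p$ times gives
$\langle|\bm y^\tp N\bm x|^{-1}\rangle\le\pi^p/\max|N_{IJ}|$, which
proves (\ref{neg}).

The ratio in (\ref{neg}) is at least $1$. Markov's inequality and the
Borel-Cantelli lemma now give $T^{-1}\ln|a_T|\to\Gamma_p$ almost surely,
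along the integers. Jensen's inequality and (\ref{bound}) give
convergence of the averages. By Fubini's theorem, almost surely the
convergence holds for almost every $\zeta$ in the half plane.

The functions $T^{-1}\ln|a_T|$ are subharmonic and at most $p\eta$. A
sequence of subharmonic functions that is locally bounded above on a
domain either tends to $-\infty$ locally uniformly, or has a subsequence
that converges in $L^1_{\rm loc}$ (Theorem 4.1.9 of
\cite{HormanderBook}). Applied to every subsequence, this shows that
$T^{-1}\ln|a_T|\to\Gamma_p$ in $L^1_{\rm loc}$. The Laplacian of
$\ln|a_T|$ is $2\pi$ times the counting measure of the zeros, so
(\ref{thouless}) follows. The same argument applies to the subharmonic
functions $T^{-1}\langle\ln|a_T|\rangle$, and gives the statement for
the averaged measure.

\section{Orbital Integrals}
\label{app:orb}

For completeness we prove the classical inversion formula \cite{HC} in
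the form that we need. Let $\Phi$ be smooth on $\mathcal U$ and
invariant under unitary conjugation. Suppose that, for each compact
subset of the quadrant, $\Phi(\Lambda)$ vanishes when the spectrum of
$\Lambda$ lies in that subset and $\|\Lambda\|$ is large enough. Put
$\mathcal A\Phi(\bm\zeta)=\int\Phi(\bm\zeta+N)\,dN$, where $N$ runs over
the strictly upper triangular complex matrices. Then
\begin{align}
\mathcal A\Phi(\bm\zeta)&=c\,|\Delta(\bm\zeta)|^2
\int_{G/G_0}\Phi(g\bm\zeta g^{-1})\,dg\qquad(\zeta_j\text{ distinct}),
\label{gn1}\\
\Phi(\zeta1)&=c\,(-1)^{k(k-1)/2}\,
\Delta(\partial_1,\dots,\partial_k)\,\Delta(\bar\partial_1,\dots,\bar\partial_k)\,
\mathcal A\Phi\,\Big|_{\zeta_1=\dots=\zeta_k=\zeta},
\label{gn2}
\end{align}
where $\partial_j=\partial/\partial\zeta_j$.

For (\ref{gn1}), write $g=U(1+N')$ modulo $G_0$, with $U$ unitary and
$N'$ strictly upper triangular. The invariant measure is $c\,dU\,dN'$.
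The substitution $\bm\zeta+N=(1+N')\bm\zeta(1+N')^{-1}$ is triangular:
$N_{ij}$ equals $(\zeta_j-\zeta_i)N'_{ij}$ plus a polynomial in entries
closer to the diagonal. It is therefore a bijection with Jacobian
$|\Delta(\bm\zeta)|^2$.

For (\ref{gn2}), multiply $\Phi$ by a smooth function of the
coefficients of the characteristic polynomial, with small support and
equal to $1$ near the coefficients for $\zeta1$. Neither side changes,
and $\Phi$ now has compact support in $\mathbb C^{k\times k}$. After a
translation we may take $\zeta=0$. Let $\hat\Phi(\Xi)$ be the Fourier
transform for the pairing $\re\tr\Lambda\Xi$. It is a Schwartz function,
invariant under unitary conjugation. Fourier inversion and the Jacobian
of the Schur decomposition, familiar from the Ginibre ensemble
\cite{Mehta}, give
\begin{equation}
\Phi(0)=c\int\hat\Phi(\Xi)\,d\Xi
=c\int|\Delta(\bm\omega)|^2\left[\int\hat\Phi(\bm\omega+N)\,dN\right]d\bm\omega ,
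\end{equation}
with $\bm\omega$ diagonal. The matrices that pair to zero with every $N$
are the upper triangular ones. The bracket is therefore a constant times
the Fourier transform of $\mathcal A\Phi$. Under that transform,
multiplication by $|\Delta(\bm\omega)|^2$ corresponds to the operator
$(-4)^{k(k-1)/2}\Delta(\partial)\Delta(\bar\partial)$. This proves
(\ref{gn2}).

\begin{thebibliography}{99}

\bibitem{Manakov} S. V. Manakov, Sov. Phys. JETP \textbf{38}, 248 (1974).

\bibitem{ZS} V. E. Zakharov and A. B. Shabat, Sov. Phys. JETP
\textbf{34}, 62 (1972).

\bibitem{KM} P. Kazakopoulos and A. L. Moustakas, Phys. Rev. E
\textbf{78}, 016603 (2008); arXiv:0706.3129. Comparisons refer to the
arXiv text.

\bibitem{DP} S. A. Derevyanko and J. E. Prilepsky, Phys. Rev. E
\textbf{78}, 046610 (2008).

\bibitem{Derevyanko} S. A. Derevyanko, Phys. Rev. E \textbf{84}, 016601
(2011).

\bibitem{Newman} C. M. Newman, Commun. Math. Phys. \textbf{103}, 121
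(1986).

\bibitem{Forrester} P. J. Forrester, J. Stat. Phys. \textbf{151}, 796
(2013).

\bibitem{MTW} J. Marklof, Y. Tourigny, and L. Wolowski, Trans. Amer.
Math. Soc. \textbf{360}, 3391 (2008).

\bibitem{Salcedo} L. L. Salcedo, Phys. Rev. D \textbf{94}, 114505
(2016); arXiv:1611.06390.

\bibitem{Scherzer} M. Scherzer, E. Seiler, D. Sexty, and I.-O.
Stamatescu, Phys. Rev. D \textbf{99}, 014512 (2019); arXiv:1808.05187.

\bibitem{OE} A. A. Ovchinnikov and N. S. Erikhman, Zh. Eksp. Teor. Fiz.
\textbf{73}, 650 (1977).

\bibitem{CLTT} A. Comtet, J.-M. Luck, C. Texier, and Y. Tourigny,
J. Stat. Phys. \textbf{150}, 13 (2013).

\bibitem{GT} A. Grabsch and C. Texier, Europhys. Lett. \textbf{116},
17004 (2016).

\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal, arXiv:2610.27154 (2026).

\bibitem{Fyodorov} Y. V. Fyodorov, arXiv:2611.21067 (2026).

\bibitem{Grabsch} A. Grabsch, arXiv:2611.34455 (2026).

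\bibitem{Sakhnovich} A. L. Sakhnovich, Inverse Problems \textbf{10}, 699
(1994).

\bibitem{HC} I. M. Gelfand and M. A. Naimark, Trudy Mat. Inst. Steklov
\textbf{36} (1950); Harish-Chandra, Trans. Amer. Math. Soc.
\textbf{76}, 485 (1954).

\bibitem{Spohn} H. Spohn, J. Stat. Phys. \textbf{180}, 4 (2020).

\bibitem{Oseledets} V. I. Oseledets, Tr. Mosk. Mat. Obs. \textbf{19},
179 (1968).

\bibitem{SS} N. Sasa and J. Satsuma, J. Phys. Soc. Jpn. \textbf{60}, 409
(1991).

\bibitem{GK} I. Ya. Goldsheid and B. A. Khoruzhenko, Israel J. Math.
\textbf{148}, 331 (2005).

\bibitem{Hormander67} L. H\"{o}rmander, Acta Math. \textbf{119}, 147
(1967).

\bibitem{HormanderBook} L. H\"{o}rmander, \emph{The Analysis of Linear
Partial Differential Operators I} (Springer, Berlin, 1983).

\bibitem{Mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier,
Amsterdam, 2004).

\end{thebibliography}

\end{document}
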